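\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Var{\mathop{\rm Var}}
\def\etal{{\em et al.}}
\newcommand\ind[1]{{\bf 1}_{\{#1\}}}
\begin{document}
\title{A Critical Exponent for the Equilibria of Networks with Interacting TCP Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Graham, Robert and Verloop proved that a mean-field model of TCP connections
with monotone loss rates has a unique equilibrium on certain trees, lines and
rings, and conjectured the same for every network. We disprove the conjecture
and determine its range of validity. Every network has a critical exponent.
The equilibrium is unique if the order of growth of the loss rates is at most
this exponent, and every larger order allows arbitrarily many stable
equilibria. If routes have at most $d\geq2$ nodes, or if nodes carry at most
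$d$ classes, the exponent is at least $2d/(d-2)$, and this is sharp. In the
second case we also prove global convergence to equilibrium for positive loss
rates of order less than $2d/(d-2)$, with no growth condition if $d=2$,
provided that the multiplicative decrease factors are close enough to $1$.
\end{abstract}

\section{Introduction}
A TCP connection learns about the state of the Internet through its own
losses. Its throughput increases linearly until a packet is lost, and is then
multiplied by a factor $r<1$. Since losses depend on the loads of the nodes,
connections whose routes overlap interact.

The outcome is often described as the solution of an optimization problem, see
Kelly \etal~\cite{KMT}. When all connections respond to sums of the same node
prices, convexity gives a unique equilibrium. Tang \etal~\cite{Tang} showed, in
a deterministic model, that several equilibria can coexist when protocols
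respond to different prices. They recover uniqueness when these prices are
sufficiently similar.

Graham and Robert~\cite{GR} start instead from the random evolution of each
connection. In their mean-field limit, a class $k$ connection has a loss rate
$\beta_k(u)$ depending on the vector $u$ of loads, and the invariant
distributions are given by a fixed point equation. Graham, Robert and
Verloop~\cite{GRV} proved that, for non-decreasing $\beta_k$, this equation has
a unique solution on a tree whose routes start at the root, on a linear network
and, under further assumptions, on three kinds of rings. They conjectured that
monotonicity, perhaps with some regularity, suffices on any network. They also
noted that multi-stability had not been firmly established for IP networks.

This paper treats an arbitrary network, with allocation matrix $A$. Monotone
loss rates are said to be of {\em order} $\kappa$ if
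$\beta_k(\lambda u)<\lambda^\kappa\beta_k(u)$ for $\lambda>1$. The results are
the following.
\begin{itemize}
\item Uniqueness holds for all loss rates of order $\kappa$ if and only if
$\kappa\leq\kappa^*(A)$, where $\kappa^*(A)\in[2,\infty]$ is given by a
spectral formula. For larger $\kappa$, smooth and strictly increasing loss
rates can have arbitrarily many asymptotically stable invariant distributions.
\item The exponent is unchanged when nodes and classes are exchanged. For a
$0$--$1$ matrix with at most $d\geq2$ nodes per route, or at most $d$ classes
per node, $\kappa^*(A)\geq 2d/(d-2)$, and the bound is attained. The case $d=2$
contains the linear network and the first two rings of~\cite{GRV}. A ring of
four nodes with routes of length three has exponent $6$, so the conjecture is
false.
\item Suppose that there are at most $d$ classes per node, and that the loss
rates are positive and of order $\kappa<2d/(d-2)$, with no growth condition if
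$d=2$. Then the mean-field process converges to its equilibrium from any
initial law with a Gaussian moment, provided that the factors $r_k$ are at
least some $r_0<1$ depending only on $d$ and $\kappa$. No potential is
required, and the interaction need not be weak.
\end{itemize}

The two ends of the scale of exponents have precedents. Uniqueness for
$\kappa\leq2$ follows from the scalability argument used in power control, see
Yates~\cite{Yates} and Sung and Leung~\cite{SL}. Without a growth condition,
the question is close to that of the injectivity of reaction networks with
monotone kinetics, see Banaji \etal~\cite{BDB}, Banaji and Craciun~\cite{BC}
and Shinar and Feinberg~\cite{SF}. We borrow from this literature the use of
the Gale--Nikaid\^o theorem.

Section~\ref{secModel} recalls the model. Section~\ref{secGen} introduces the
critical exponent, and Section~\ref{secDeg} contains the bounds and the
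convergence theorem. Sections~\ref{secTree} and~\ref{secRing} return to the
topologies of~\cite{GRV}, with more general routes. The infimum of the exponent
is $2$ for trees, and lies between $2.95$ and $3.42$ for lines and rings.

Two questions are left open. The last infimum is not determined exactly. The
constant $r_0$ is not computed, so that convergence is not claimed for the
usual value $r=1/2$. All the other results hold for all $r_k\in(0,1)$.

\section{The Fluid Model}\label{secModel}
\subsection*{One connection}
A connection with parameters $a,b>0$ and $r\in(0,1)$ is the Markov process on
$\R_+$ with generator $af'(x)+bx(f(rx)-f(x))$. Its invariant distribution has a
density with Gaussian tails, and its mean is $\psi(r)\sqrt{a/b}$ for a constant
$\psi(r)>0$, see~\cite[Proposition~2.1]{GR}.

\subsection*{The network and its mean-field limit}
There are $J$ nodes and $K$ classes. Class $k$ has parameters $a_k>0$ and
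$r_k\in(0,1)$, and makes up a proportion $p_k>0$ of the connections. The matrix
$A\in\R_+^{J\times K}$ has no zero row or column, and $R_k=\{j:A_{jk}>0\}$ is
the route of class $k$. A network described only by its routes is understood to
have $A_{jk}\in\{0,1\}$.

Throughout, each loss rate $\beta_k:\R_+^J\to\R_+$ is continuous,
non-decreasing, not identically zero, and depends only on $(u_j,j\in R_k)$. The
limiting process of~\cite{GR} solves
\begin{equation}\label{sde}
dW_k(t)=a_k\,dt-(1-r_k)W_k(t-)\int\ind{0\leq v\leq W_k(t-)\beta_k(u(t))}\,{\cal N}_k(dv,dt),
\end{equation}
where $u(t)=Az(t)$, $z_k(t)=p_k\E W_k(t)$, and the ${\cal N}_k$ are independent
Poisson processes on $\R_+^2$ with unit intensity. Initial conditions are always
assumed to have a Gaussian moment: $\E\exp(\varepsilon\|W(0)\|^2)<\infty$ for
some $\varepsilon>0$. For Lipschitz loss rates there is then a unique
solution~\cite[Theorem~4.2]{GR}.

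Let ${\cal W}(\mu,\nu)$ be the Wasserstein distance, the minimum of
$\E\sum_k|X_k-Y_k|$ over $X\sim\mu$ and $Y\sim\nu$, and let $\mu_t$ be the law
of $W(t)$. An invariant distribution $\pi$ is called {\em stable} if, whenever
${\cal W}(\mu_0,\pi)$ is small enough, ${\cal W}(\mu_t,\pi)$ never exceeds its
initial value and tends to $0$.

\subsection*{Fixed points and the order of a loss rate}
For $b\in(0,\infty)^K$, let $\pi_b$ be the product of the invariant
distributions with parameters $(a_k,b_k,r_k)$. The invariant distributions
of~\eqref{sde} are the laws $\pi_{\beta(u)}$ such that
\begin{equation}\label{fp}
u=Az,\qquad z_k=\phi_k(u):=\alpha_k/\sqrt{\beta_k(u)},\quad 1\leq k\leq K,
\end{equation}
where $\alpha_k=p_k\psi(r_k)\sqrt{a_k}$, see~\cite{GR}
and~\cite[Theorem~1]{GRV}. All the coordinates of a solution are positive.

\begin{proposition}\label{exist}
Equation~\eqref{fp} has at least one solution.
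\end{proposition}
\begin{proof}
Each $\beta_k$ is monotone and positive somewhere. Hence, for $L$ large,
$z\geq0$ and $z_k=L$ imply $\phi_k(Az)<L$. By Brouwer's theorem the continuous
map $z\mapsto(\min(L,\phi_k(Az)))_k$ has a fixed point in $[0,L]^K$. None of
its coordinates can equal $L$, so it solves~\eqref{fp}.\qed
\end{proof}

The loss rates are of {\em order} $\kappa\in(0,\infty)$ if
\[
\beta_k(\lambda u)<\lambda^\kappa\beta_k(u)\quad\text{for all }k,\ \lambda>1\text{ and }u\in(0,\infty)^J .
\]
Order $\infty$ imposes no condition. A polynomial of degree at most $\kappa$
with non-negative coefficients and a positive constant term has order $\kappa$.
The loss probability $x^B/(1+x+\dots+x^B)$ of an $M/M/1/B$ queue has order $B$.
Sums and maxima preserve the order.

The definition is used as follows. Let $u,u'$ be positive vectors with
$\beta_k(u')>\beta_k(u)$, and put $\lambda=\max_{j\in R_k}u'_j/u_j$. Since
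$\beta_k(u')\leq\beta_k(\lambda u)$,
\begin{equation}\label{comp}
\lambda>1\quad\text{and, if }\kappa<\infty,\quad\beta_k(u')<\lambda^\kappa\beta_k(u).
\end{equation}

\begin{remark}\label{pot}
The classical convexity argument, see~\cite{KMT}, covers on any network the
special form $\beta_k(u)=g_k(\sum_jA_{jk}\varphi_j(u_j))$ with $g_k,\varphi_j$
non-decreasing. Indeed, for two solutions,
\[
\sum_k(z_k-z'_k)\sum_jA_{jk}(\varphi_j(u_j)-\varphi_j(u'_j))
=\sum_j(u_j-u'_j)(\varphi_j(u_j)-\varphi_j(u'_j))\geq0,
\]
while the $k$th term on the left is negative if $z_k\neq z'_k$. No such form is
assumed below.
\end{remark}

\subsection*{A coupling estimate}
The next lemma perturbs the coupling of Chafa\"\i\ \etal~\cite{CMP}.

\begin{lemma}\label{couple}
For $b\in(0,\infty)^K$ there are $c,C>0$ with the following property. Given a
solution of~\eqref{sde}, put $\varepsilon(t)=\max_k|\beta_k(u(t))-b_k|$. There
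is an absolutely continuous function $D(t)\geq{\cal W}(\mu_t,\pi_b)$, with
equality at $t=0$, such that $D'\leq-cD^2+C\varepsilon$ at almost every time at
which $\varepsilon\leq c$.
\end{lemma}
\begin{proof}
Let $Y$ be the stationary process with constant rates $b_k$, driven by the same
Poisson processes, with $(W(0),Y(0))$ optimally coupled. Put
$D=\sum_k\E|W_k-Y_k|$. The differences $W_k-Y_k$ change only at jumps.

Suppose that $(W_k,Y_k)=(x,y)$, and first that $\beta_k(u(t))=b_k$. If
$x\geq y$, the mean rate of change of $|x-y|$ is
\[
b_k(x-y)\bigl[-(1-r_k)y+|r_kx-y|-(x-y)\bigr]\leq-b_k(1-r_k)(x-y)^2,
\]
because $|r_kx-y|\leq r_k(x-y)+(1-r_k)y$. The case $x\leq y$ is symmetric.

In general, the rates of the joint jump and of the two single jumps each differ
from those of the first case by at most $\varepsilon x$, and a jump changes
$|x-y|$ by at most $x+y$. The correction is at most
$3\varepsilon x(x+y)\leq12\varepsilon(y^2+(x-y)^2)$. With
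$c_0=\min_kb_k(1-r_k)$, this gives
\[
D'\leq-(c_0-12\varepsilon)\sum_k\E(W_k-Y_k)^2+12\varepsilon\sum_k\E Y_k^2 .
\]
The first sum is at least $D^2/K$, and the lemma follows.\qed
\end{proof}

\section{General topologies}\label{secGen}
We begin with a counterexample to the conjecture. On a ring with four nodes,
let class $k$ use the nodes $k-1,k,k+1$, and take
\[
\alpha_k=2,\qquad\beta_k(u)=4^{\,u_{k-1}+3u_k+u_{k+1}-22}.
\]
The vector $z=(2,1,2,1)$ gives $u=(4,5,4,5)$ and $\beta(u)=(1,4,1,4)$, so it
solves~\eqref{fp}. By symmetry, so does $z=(1,2,1,2)$. In passing from one
solution to the other, each class which gains throughput sees the load of one
of its nodes decrease, and conversely. The critical exponent measures how
strong this effect can be.

\subsection*{The critical exponent}
Denote the spectral radius by $\rho$. Let $\theta(A)\in[0,1]$ be the smallest
non-negative number such that every real eigenvalue of $VA$ is at least
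$-\theta(A)\rho(VA)$, for every $V\in\R_+^{K\times J}$ with $V_{kj}=0$ whenever
$A_{jk}=0$. Define
\[
\kappa^*(A)=2/\theta(A)\in[2,\infty].
\]
The matrices $VA$ and $V^TA^T=(AV)^T$ have the same non-zero eigenvalues, hence
\begin{equation}\label{dual}
\kappa^*(A)=\kappa^*(A^T).
\end{equation}
Extending $V$ by zeros shows that $\kappa^*(A)\leq\kappa^*(A')$ if $A'$ is a
submatrix of $A$.

For weights $z\in(0,\infty)^K$ and values $y\in\R^K\setminus\{0\}$, the mean at
node $j$ is
\[
\bar y_j=\sum_kA_{jk}z_ky_k\Big/\sum_kA_{jk}z_k .
\]
The pair $(z,y)$ is {\em $\tau$-alternating} if every class $k$ with $y_k\neq0$
has a node $\sigma(k)\in R_k$ such that $\bar y_{\sigma(k)}/y_k<-\tau$.

\begin{lemma}\label{alt}
For $\tau>0$, a $\tau$-alternating pair exists if and only if $\tau<\theta(A)$.
\end{lemma}
\begin{proof}
Given such a pair, put $x_k=z_ky_k$. Let
$V_{k\sigma(k)}=-x_k/(Ax)_{\sigma(k)}>0$ when $y_k\neq0$, and let all other
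entries of $V$ be zero. Then $VAx=-x$, and $VAz<z/\tau$ in each coordinate, so
that $\rho(VA)<1/\tau$. Since $1\leq\theta(A)\rho(VA)$, we get $\tau<\theta(A)$.

Conversely, let $\tau<\theta(A)$. After scaling, there are a matrix $V$ and a
real vector $x\neq0$ with $VAx=-x$ and $\tau\rho(VA)<1$. The vector
$z=\sum_{n\geq0}(\tau VA)^n{\bf 1}$ is positive and satisfies $\tau VAz<z$. Put
$y_k=x_k/z_k$ and $u=Az$. If $y_k\neq0$, then
\[
\sum_jV_{kj}u_j\,(-\bar y_j/y_k)=z_k>\tau\sum_jV_{kj}u_j ,
\]
so $-\bar y_j/y_k>\tau$ for some $j\in R_k$.\qed
\end{proof}

\begin{theorem}\label{main}
Fix $A$ and the parameters $(a_k,r_k,p_k)$.
\begin{enumerate}
\item If $0<\kappa\leq\kappa^*(A)$, then~\eqref{fp} has exactly one solution for
all loss rates of order $\kappa$. This includes the case
$\kappa=\kappa^*(A)=\infty$.
\item If $\kappa^*(A)<\kappa<\infty$, then~\eqref{fp} has several solutions for
some loss rates $\beta_k(u)=\delta_k+\sum_{j\in R_k}c_{jk}u_j^\kappa$ with
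positive coefficients.
\item If $\kappa^*(A)<\kappa<\infty$ and $n\geq2$, there are loss rates
$\beta_k(u)=\delta_k+\sum_{j\in R_k}\varphi_{jk}(u_j)$ of order $\kappa$ for
which~\eqref{sde} has at least $n$ stable invariant distributions. Here
$\delta_k>0$, and the $\varphi_{jk}$ are bounded, Lipschitz, $C^\infty$ and
strictly increasing.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Uniqueness.} A solution exists by Proposition~\ref{exist}. Let $(z,u)$ and
$(z',u')$ be two solutions. If $z_k>z'_k$, then
$\beta_k(u')=(z_k/z'_k)^2\beta_k(u)$. By~\eqref{comp}, there are
$\sigma(k)\in R_k$ and $\gamma_k\in(0,\kappa/2)$ such that
\[
z_k\,(u_{\sigma(k)})^{\gamma_k}=z'_k\,(u'_{\sigma(k)})^{\gamma_k}.
\]
The same holds by symmetry if $z_k<z'_k$, and with $\gamma_k=0$ if $z_k=z'_k$.
Thus the map $\Psi:\R^K\to\R^K$ given by
\[
\Psi_k(\xi)=\xi_k+\gamma_k\log(Aw)_{\sigma(k)},\qquad w=(e^{\xi_l})_l,
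\]
takes the same value at $\log z$ and at $\log z'$. Note that
$\gamma=\max_k\gamma_k$ satisfies $\gamma\theta(A)<1$.

The Jacobian matrix of $\Psi$ is $I+Q$, with
$Q_{kl}=\gamma_kA_{\sigma(k)l}w_l/(Aw)_{\sigma(k)}$. Its principal minor on a
set $S$ equals $\det(I+Q^S)$, where $Q^S$ is obtained by setting the rows
outside $S$ to zero. The row sums of $Q^S$ are at most $\gamma$, so
$\rho(Q^S)\leq\gamma$. Conjugation by ${\rm diag}(w)$ turns $Q^S$ into $VA$,
where $V_{k\sigma(k)}=\gamma_kw_k/(Aw)_{\sigma(k)}$ for $k\in S$ and the other
entries vanish. The real eigenvalues of $Q^S$ are therefore at least
$-\gamma\theta(A)>-1$, and the minor is positive.

By the theorem of Gale and Nikaid\^o~\cite{GN}, a differentiable map on a
rectangle is injective if all the principal minors of its Jacobian matrix are
everywhere positive. Hence $z=z'$.

\smallskip
{\em Several solutions.} Let $\kappa^*(A)<\kappa<\infty$. By Lemma~\ref{alt}
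there is a $(2/\kappa)$-alternating pair $(z,y)$. Choose one for which the
support of $y$ is maximal. If $y_k=0$, then $\bar y_j=0$ for all $j\in R_k$:
otherwise $y_k$ could be replaced by $-\varepsilon\bar y_j$ with $\varepsilon>0$
small. For these classes choose $\sigma(k)\in R_k$ arbitrarily. Put
\[
z_k(s)=z_k(1+sy_k),\qquad u(s)=Az(s),\qquad b_k(s)=(\alpha_k/z_k(s))^2,
\]
so that $u_j(s)=u_j(0)(1+s\bar y_j)$.

Call a finite subset of $(0,\infty)^2$ {\em moderate} if, in logarithmic
coordinates, any two of its points are joined by a line with slope in
$(0,\kappa)$. If $y_k\neq0$, the logarithmic slope of the curve
$(u_{\sigma(k)}(s),b_k(s))$ at $s=0$ is
$-2y_k/\bar y_{\sigma(k)}\in(0,\kappa)$. Fix distinct $s_1,\dots,s_n$ close
enough to $0$ that the corresponding points of each of these curves form a
moderate set. The vectors $u^i=u(s_i)$ are distinct.

Given functions $g_j$, the points
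\[
\Bigl(u^i_{\sigma(k)},\ b_k(s_i)-\varepsilon-\varepsilon\sum_{j\in R_k}g_j(u^i_j)\Bigr),\qquad1\leq i\leq n,
\]
still form a moderate set for small $\varepsilon>0$. If $y_k=0$, they all
coincide. Whenever the graph of $f_k$ passes through these points, all the $u^i$
solve~\eqref{fp} for
\[
\beta_k(u)=\varepsilon+\varepsilon\sum_{j\in R_k}g_j(u_j)+f_k(u_{\sigma(k)}).
\]
For Statement~2, take $n=2$ and $g_j(x)=x^\kappa$. A moderate set of at most two
points lies on the graph of some $f_k(x)=\delta+cx^\kappa$ with $\delta,c>0$.

\smallskip
{\em Stability.} For Statement~3, use functions of the form
$f(x)=C\exp(\int_1^x\chi(v)\,dv/v)$. Here $\chi$ is smooth with values in
$[0,\kappa]$, equals $1$ near $0$ and $1/v$ near infinity, and vanishes exactly
at a prescribed finite set of positive points. Such a function $f$ is bounded,
Lipschitz, smooth and strictly increasing, and
$f(\lambda x)\leq\lambda^\kappa f(x)$ for $\lambda>1$. At the prescribed points
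$\chi=\chi'=0$, hence $f'=f''=0$. Between two consecutive zeros, the mean of
$\chi$ with respect to $dv/v$ can be given any value in $(0,\kappa)$. The graph
of $f$ can thus be made to pass through any moderate set whose abscissae are
these zeros.

Choose $g_j$ and $f_k$ of this form, with zeros at the $u^i_j$ and at the
$u^i_{\sigma(k)}$ respectively. The loss rates have order $\kappa$ because
$\varepsilon>0$, and
$|\beta_k(u)-\beta_k(u^i)|\leq C_1\|u-u^i\|^3$ for all $u$. Apply
Lemma~\ref{couple} with $b=\beta(u^i)$. Since $\|u(t)-u^i\|\leq C_2D(t)$, we get
$D'\leq-cD^2+C_3D^3\leq-cD^2/2$ as long as $D$ is small. If $D(0)$ is small,
then $D$ decreases to $0$, and so $\pi_{\beta(u^i)}$ is stable.\qed
\end{proof}

\section{Topologies of bounded degree}\label{secDeg}
Define
\[
d(A)=\max\Bigl\{\sum_lA_{jl}/A_{jk}\ :\ A_{jk}>0\Bigr\}.
\]
For a $0$--$1$ matrix, $d(A)$ is the largest number of classes at a node and
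$d(A^T)$ is the largest number of nodes on a route.

\subsection*{Sharp bounds on the exponent}
\begin{theorem}\label{deg}
Let $d\geq2$. If $d(A)\leq d$ or $d(A^T)\leq d$, then
\[
\kappa^*(A)\geq\frac{2d}{d-2},
\]
which means $\kappa^*(A)=\infty$ when $d=2$. If $A$ is a $0$--$1$ matrix with
$\min(J,K)\leq n$, where $n\geq3$, then
\[
\kappa^*(A)\geq2\,\frac{s_n+1}{s_n-1},\qquad s_n=\sqrt{\lfloor n^2/4\rfloor}.
\]
For all integers $d,n\geq3$, each bound is attained by a $0$--$1$ matrix.
\end{theorem}
\begin{proof}
By~\eqref{dual} we may assume that $d(A)\leq d$ for the first bound, and that
$K\leq n$ for the second. Let $(z,y)$ be $\tau$-alternating with $0<\tau<1$. If
$y_k>0$ and $j=\sigma(k)$, then $\sum_lA_{jl}z_l(y_l+\tau y_k)<0$, hence
\begin{equation}\label{row}
(1+\tau)A_{jk}z_ky_k<\sum_{l:\,y_l<0}A_{jl}z_l(|y_l|-\tau y_k).
\end{equation}
The same holds for $-y$. In particular the numbers $K_+$ and $K_-$ of positive
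and negative coordinates of $y$ are both non-zero.

Put $q=1/(1-\tau)$ and $M_\pm=\max\{z_k|y_k|^q:\pm y_k>0\}$. Convexity gives
$s-\tau\leq(1-\tau)s^q$ for $s\geq0$, so that
$y_k^{q-1}(|y_l|-\tau y_k)\leq(1-\tau)|y_l|^q$. Choose $k$ attaining $M_+$ and
multiply~\eqref{row} by $y_k^{q-1}/A_{jk}$. This yields
\[
(1+\tau)M_+<(d-1)(1-\tau)M_- ,
\]
and for a $0$--$1$ matrix $d-1$ can be replaced by $K_-$. Multiplying by the
symmetric inequality, we find that $(1+\tau)/(1-\tau)$ is less than $d-1$ in the
first case, and less than $\sqrt{K_+K_-}\leq s_n$ in the second.
Lemma~\ref{alt} gives both bounds.

For sharpness, let $A=I+B$, where $B$ is the adjacency matrix of a bipartite
graph, possibly directed, with $s=\rho(B)>1$. Both $s$ and $-s$ are eigenvalues
of $B$. The choice $V=I$ gives $\theta(A)\geq(s-1)/(s+1)$, that is,
\begin{equation}\label{bip}
\kappa^*(I+B)\leq2(s+1)/(s-1).
\end{equation}
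It remains to take the complete bipartite graph with two parts of size $d-1$,
or with parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.\qed
\end{proof}

In particular, uniqueness holds for all monotone loss rates on any network whose
routes have at most two nodes. Consider polynomial loss rates with non-negative
coefficients and positive constant terms. For routes of at most $3$, $4$ or $6$
nodes, the largest degree which guarantees uniqueness is exactly $6$, $4$ or $3$
respectively.

\subsection*{A connection with a varying loss rate}
To pass from uniqueness to convergence, we need to control the second moment of
a connection by its mean. In this part $W(t)$ is a single connection with
parameters $a$, $r$ and a time-dependent rate $b(t)$, which is continuous and
lies between two positive constants. Put $h=1-r$, $m_n=\E W^n$ and $m=m_1$.
Then
\begin{equation}\label{mom}
m'=a-bhm_2,\qquad m_2'=2am-b(1-r^2)m_3 .
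\end{equation}
Let $\underline m$ and $\overline m$ be the lower and upper limits of $m$ as
$t\to\infty$. Since $m_2\geq m^2$, we have $\overline m<\infty$. Since
$m_2^2\leq mm_3$, the function $q=m_2/m^{2-h}$ satisfies
$q'\leq(a/m)(2m^h-(2-h)q)$ for $t>0$. Therefore
\begin{equation}\label{second}
\limsup_{t\to\infty}\frac{m_2}{m^{2-h}}\leq\frac{\overline m^{\,h}}{1-h/2}.
\end{equation}
Together with~\eqref{mom}, this shows that $\underline m>0$.

Let $Y$ have the invariant distribution with factor $r$ and mean $1$.
By~\eqref{second}, $\Var Y\leq h$. Stationarity gives
$(1-r^n)\E Y^{n+1}=nh\,\E Y^2\,\E Y^{n-1}$, so each moment of $Y$ is bounded
uniformly in $r$.

\begin{lemma}\label{var}
For every $\varepsilon>0$ there is $r_0<1$, depending only on $\varepsilon$,
with the following property. If $r\geq r_0$ and $1\leq m(t)\leq1+\Delta\leq2$
for all large $t$, then
\[
\limsup_{t\to\infty}|\Var W(t)-\Var Y|\leq\varepsilon\Delta .
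\]
\end{lemma}
\begin{proof}
The symbols $O$ and $o$ refer to $h\to0$, and are uniform in $a$, $b(\cdot)$,
$\Delta$, $x$ and the initial law. Only large times are considered, so that
$m_2=m^2+O(h)$ by~\eqref{second}. We compare $W$ with the translate $Y+\delta$,
where $\delta=m(t)-1\in[0,\Delta]$. For $x\geq0$, omitting the time variable,
put
\[
T(x)=\E(W-x)^+-\E(Y+\delta-x)^+,\qquad U(x)=\int_x^\infty T,
\]
and $S(x)=\P(Y+\delta>x)$. Then $T(0)=0$ and
$2U(0)=m_2-\E(Y+\delta)^2=\Var W-\Var Y$.

For a variable $X\geq0$ let $\Phi_X(x)=\E[X((X-x)^+-(rX-x)^+)]$. Let
$\partial=\partial_t+a\partial_x$. The generator and~\eqref{mom} give, almost
everywhere,
\[
\partial\,\E(W-x)^+=-b\Phi_W,\qquad\partial\,\E(Y+\delta-x)^+=-bhm_2S .
\]
From $X(X-x)^+=x(X-x)^++2\int_x^\infty(X-v)^+dv$ we obtain
\[
\Phi_W(x)-\Phi_{Y+\delta}(x)=xT(x)-xT(x/r)+2U(x)-2rU(x/r).
\]
Hence, with $F=\Phi_{Y+\delta}-h\,\E(Y+\delta)^2\,S$,
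\begin{equation}\label{pde}
\frac{\partial T}{b}=x\bigl(T(x/r)-T(x)\bigr)-2r\int_x^{x/r}T-2h\bigl(U(x)-U(0)S(x)\bigr)-F(x).
\end{equation}

Fix once and for all $\nu\geq2$ so large that
\[
\iint_{0<s<s'<2}\Bigl(\frac{1+s^2}{1+s'^2}\Bigr)^{\nu}ds\,ds'\leq48^{-2}.
\]
Let $w(x)=(1+(x-m)^2)^\nu$ and $\|T\|^2=\int_0^\infty wT^2$. Then
$|U(0)|\leq\sqrt\pi\,\|T\|$ and $\partial w=bhm_2w_x$. The functions $w_x$,
$xw_x$ and $x^2w_{xx}$ are $O(w)$, and $w(v)/w(x)=1+O(h)$ for $rx\leq v\leq x/r$.

The function $T$ is locally Lipschitz in $(t,x)$. As $W(t)\leq W(0)+at$, it
decays, together with its first derivatives, faster than any power of $x$. Since
$T(0)=0$,
\[
\frac1b\frac{d}{dt}\|T\|^2=\int hm_2w_xT^2+\int2wT\,\frac{\partial T}{b}.
\]
We estimate in turn the contributions of the four terms of~\eqref{pde}.

\smallskip
{\em First term.} Use $2T(x)T(x/r)\leq T(x)^2+T(x/r)^2$ and change variables.
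Together with $\int hm_2w_xT^2$, this term contributes at most $\int\Gamma T^2$,
where
\begin{align*}
\Gamma&=hm_2w_x+x\bigl(r^2w(rx)-w(x)\bigr)\\
&=-hw\Bigl[2x+2\nu(x+m)\frac{(x-m)^2}{1+(x-m)^2}+O(h)(1+x)\Bigr].
\end{align*}

{\em Second term.} Put $\ell=\log(1/r)$ and
$G(\xi)=e^\xi\sqrt{w(e^\xi)}\,T(e^\xi)$, so that $\int G^2=\int xwT^2$. The
contribution is
\[
-4r\int_\R\int_0^\ell G(\xi)G(\xi+\zeta)\,(1+O(h))\,d\zeta\,d\xi .
\]
By Plancherel's formula and the bound $\sin(s)/s\geq-1/4$, the double integral
without the factor $1+O(h)$ is at least $-(\ell/4)\int G^2$. As $r\ell\leq h$,
the contribution is at most $(h+O(h^2))\int xwT^2$. Distinguishing $x\geq1/2$
from $x\leq1/2$, one checks that
\[
x+2\nu(x+m)\frac{(x-m)^2}{1+(x-m)^2}\geq\frac{1+x}3 .
\]
The contributions so far thus add up to at most $-h(1/3-o(1))\|T\|^2$.

\smallskip
{\em Third term.} First replace $S$ by $\ind{x<m}$. On $(m,\infty)$ we have
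$w_x\geq0$, and
\[
-2\int_m^\infty wTU=-U(m)^2-\int_m^\infty w_xU^2\leq0 .
\]
On $(0,m)$ we have $U(0)-U(x)=\int_0^xT$. By the Cauchy--Schwarz inequality and
the choice of $\nu$,
\[
\int_0^mw(x)T(x)\int_0^xT(v)\,dv\,dx\leq\Bigl(\iint_{0<v<x<m}\frac{w(x)}{w(v)}\Bigr)^{1/2}\|T\|^2\leq\frac{\|T\|^2}{48}.
\]
To bound the error made in replacing $S$, put
\[
Z=|Y-1|+h(1+Y),\qquad H(x)=\E\bigl[(1+Y)\ind{Z\geq|x-m|}\bigr].
\]
Then $|S-\ind{x<m}|\leq H$. Moreover
$\|H\|^2\leq2\E[(1+Y)^2Z(1+Z^2)^\nu]=o(1)$, because $\E Z^2=O(h)$ and the
moments of $Y$ are bounded. The third term therefore contributes at most
$h(1/12+o(1))\|T\|^2$.

\smallskip
{\em Fourth term.} We have $F(x)=f(\delta,x-\delta)$ where, for $s\in[0,1]$ and
$\xi\in\R$,
\[
f(s,\xi)=\E\bigl[(Y+s)\min\bigl((Y-\xi)^+,h(Y+s)\bigr)\bigr]-h\,\E(Y+s)^2\,\P(Y>\xi).
\]
Stationarity, applied to the function $y\mapsto(y-\xi)^+$, gives $f(0,\xi)=0$.
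Further, $\partial_sf=\E g$ with
\[
g=\min\bigl((Y-\xi)^+,h(Y+s)\bigr)+h(Y+s)\ind{Y-\xi>h(Y+s)}-2h(1+s)\ind{Y>\xi}.
\]
The variable $g$ is $O(h)(1+Y)$. It vanishes if $Y\leq\xi$, and it equals the
centered variable $2h(Y-1)$ if $rY-h>\xi$. On the event $\{Z<|\xi-1|\}$, the
first case occurs if $\xi\geq1$ and the second if $\xi<1$. For $\xi=x-\delta$ we
have $\xi-1=x-m$, so $|\partial_sf|\leq O(h)H(x)$. Hence $\|F\|\leq o(1)h\Delta$.

\smallskip
Altogether,
\[
\frac{1}{bh}\frac d{dt}\|T\|^2\leq-\Bigl(\frac14-o(1)\Bigr)\|T\|^2+o(1)\Delta\|T\| .
\]
As $b$ is bounded below, $\limsup_t\|T\|\leq o(1)\Delta$. The same bound follows
for $|U(0)|$.\qed
\end{proof}

At equilibrium, $b$ is proportional to $m^{-2}$. The next proposition shows that
one half of this relation nearly holds between the peaks and the troughs of an
oscillation.

\begin{proposition}\label{peak}
For $\eta\in(0,2)$ there is $r_0<1$, depending only on $\eta$, with the
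following property. If $r\geq r_0$ and $\lambda=\overline m/\underline m>1$,
there are times $t_n^\pm\to\infty$ such that $m(t_n^+)\to\overline m$,
$m(t_n^-)\to\underline m$ and
\[
\liminf_{n\to\infty}b(t_n^-)/b(t_n^+)\geq\lambda^{2-\eta}.
\]
\end{proposition}
\begin{proof}
Choose the $t_n^\pm$ among the local extrema of $m$. By~\eqref{mom}, the lower
limit in the statement equals $L=\liminf m_2(t_n^+)/m_2(t_n^-)$.
Relation~\eqref{second} gives
\begin{equation}\label{trough}
\limsup m_2(t_n^-)\leq\underline m^2\lambda^h/(1-h/2).
\end{equation}
Thus $L\geq(1-h/2)\lambda^{2-h}$. This settles the case $\lambda\geq3/2$ as soon
as $(1-h/2)(3/2)^{\eta-h}\geq1$.

Let $\lambda<3/2$. Multiplying $W$ by a constant only multiplies $a$ and $b$ by
constants, so we may assume that $\underline m=\lambda^{1/2}$. Then
$\overline m=\lambda^{3/2}<2\lambda-1$, and Lemma~\ref{var} applies with
$\Delta=2(\lambda-1)$. It yields
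\[
\liminf\bigl(m_2(t_n^+)-m_2(t_n^-)\bigr)\geq\underline m^2(\lambda^2-1)-4\varepsilon(\lambda-1)
\geq(1-2\varepsilon)\underline m^2(\lambda^2-1).
\]
Take $\varepsilon$ and $h$ small in terms of $\eta$. Then~\eqref{trough} gives
$L\geq1+(1-\eta/2)(\lambda^2-1)$, which is at least $\lambda^{2-\eta}$ by
concavity.\qed
\end{proof}

\subsection*{Convergence to equilibrium}
\begin{theorem}\label{conv}
Let $d>2$ and $0<\kappa<2d/(d-2)$, or let $d=2$ and $\kappa=\infty$. There is
$r_0<1$, depending only on $d$ and $\kappa$, with the following property.
Suppose that $d(A)\leq d$, that the loss rates have order $\kappa$, and that
$\beta_k(0)>0$ and $r_k\geq r_0$ for all $k$. Then the law of every solution
of~\eqref{sde} converges, for the distance ${\cal W}$, to the unique invariant
distribution.
\end{theorem}
\begin{proof}
Put $\tau=(d-2)/d$. Take $r_0$ from Proposition~\ref{peak}, with
$\eta=2-\kappa\tau$ if $d>2$ and $\eta=1$ if $d=2$. Since
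$\beta_k\geq\beta_k(0)>0$, the means are bounded by~\eqref{mom}, and so are the
rates $\beta_k(u(t))$. The previous part therefore applies to each class. Write
the upper and lower limits of $z_l(t)$ as $\zeta_le^{y_l}$ and
$\zeta_le^{-y_l}$, with $\zeta_l>0$ and $y_l\geq0$.

Suppose that $y\neq0$. Let $\Omega(s)=\sinh((1-\tau)s)^{1/(1-\tau)}$, and choose
$k$ maximizing $\zeta_k\Omega(y_k)$. Then $y_k>0$. Apply Proposition~\ref{peak}
to class $k$, and pass to a subsequence along which $u(t_n^\pm)\to u^\pm$. We
get $\beta_k(u^-)\geq e^{2(2-\eta)y_k}\beta_k(u^+)$. By~\eqref{comp}, some
$j\in R_k$ satisfies $u_j^->e^{2\tau y_k}u_j^+$. On the other hand,
\[
u_j^-\leq A_{jk}\zeta_ke^{-y_k}+\sum_{l\neq k}A_{jl}\zeta_le^{y_l},\qquad
u_j^+\geq A_{jk}\zeta_ke^{y_k}+\sum_{l\neq k}A_{jl}\zeta_le^{-y_l}.
\]
These three inequalities give
\begin{equation}\label{sinh}
A_{jk}\zeta_k\sinh((1+\tau)y_k)<\sum_{l\neq k}A_{jl}\zeta_l\sinh(y_l-\tau y_k).
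\end{equation}

For $s>\tau y_k$, the logarithmic derivative of $\sinh(s-\tau y_k)/\Omega(s)$ is
$\coth(s-\tau y_k)-\coth((1-\tau)s)$. This ratio is therefore maximal at
$s=y_k$. By the choice of $k$, it follows that
\[
\zeta_l\sinh(y_l-\tau y_k)\leq\zeta_k\sinh((1-\tau)y_k)
\]
for every $l$, the case $y_l\leq\tau y_k$ being trivial. Then~\eqref{sinh}
implies $\sinh((1+\tau)y_k)<(d-1)\sinh((1-\tau)y_k)$. As $1+\tau=(d-1)(1-\tau)$
and $d-1\geq1$, this contradicts the convexity of $\sinh$ on $\R_+$.

Thus $z(t)$ converges, and $u(t)$ has a limit $u^*$. Lemma~\ref{couple} with
$b=\beta(u^*)$ shows that ${\cal W}(\mu_t,\pi_b)\to0$. Comparing the means, we
see that $u^*$ solves~\eqref{fp}. This solution is unique by
Theorems~\ref{main} and~\ref{deg}.\qed
\end{proof}

For integers $d\geq3$ the number $2d/(d-2)$ cannot be increased here. Above it,
the extremal network of Theorem~\ref{deg} can have several stable equilibria,
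whatever the $r_k$.

\section{Tree topologies}\label{secTree}
In the last two sections we use Lemma~\ref{alt} for $A^T$, as~\eqref{dual}
allows. The weights $z$ and the values $y$ are then attached to the nodes. A
pair is $\tau$-alternating if each node $j$ with $y_j\neq0$ lies on a route over
which the weighted mean of $y$, divided by $y_j$, is less than $-\tau$.

Here the nodes form a rooted tree, and the routes are paths directed away from
the root. The first statement below recovers the result of~\cite{GRV}. The
second shows that it depends entirely on the common starting point of the
routes.

\begin{proposition}
If all routes start at the root, then $\kappa^*(A)=\infty$. If routes may start
at any node, the infimum of $\kappa^*(A)$ is $2$, even over binary trees.
\end{proposition}
\begin{proof}
Suppose that all routes start at the root, and let $y\neq0$. Denote by $S_G$ the
sum of $z_Hy_H$ along the path from the root to $G$. A node of least depth with
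$y_H\neq0$ satisfies $y_HS_H>0$. Let $H$ be a deepest node satisfying
$y_HS_H>0$. If the pair were alternating, some path going down from $H$ would
contain a first node $G$ with $y_HS_G<0$. Then $y_Hy_G<0$, so $y_GS_G>0$,
contrary to the choice of $H$.

For the second statement, take a path $o,v_1,\dots,v_N$ from the root $o$, and
attach a leaf $w_i$ to $v_i$ for $2\leq i\leq N$. Associate a class with each
node: the route of $o$ is $[o,v_N]$, that of $v_1$ is $[o,v_1]$ and, for
$i\geq2$, those of $v_i$ and $w_i$ are $[v_i,w_i]$ and $[v_1,w_i]$. Then
$A=I+B$, where $B$ is bipartite and the $v_i$ form one part. The closed walks
$o\to v_i\to w_i\to v_1\to o$ show that $\rho(B)^4\geq N-1$. Let $N\to\infty$
in~\eqref{bip}.\qed
\end{proof}

\section{Linear and ring topologies}\label{secRing}
\subsection*{Routes of bounded overlap}
The linear network of~\cite{GRV} has one route through all nodes and one local
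route at each node. Like the ring with routes of two consecutive nodes, it has
$d(A)=2$. On both, Theorem~\ref{conv} gives global convergence for all positive
monotone loss rates, once the $r_k$ exceed an absolute constant less than $1$.

If routes of one node are added to the ring, then $d(A^T)=2$. Uniqueness
therefore holds without the smoothness and the special form of the loss rates
assumed in~\cite{GRV}.

The line with routes $\{1,2\}$, $\{1,2,3\}$, $\{2,3\}$ is the extremal network
for $n=3$ in Theorem~\ref{deg}, and its exponent is $6+4\sqrt2$. It is a
submatrix of the ring of $J\geq3$ nodes with routes of two nodes and a complete
route. The exponent of this ring thus lies in $[6,6+4\sqrt2]$. The uniqueness
result of~\cite{GRV} for it concerns loss rates covered by Remark~\ref{pot}, and
does not extend to all monotone ones.

Finally, on a ring with an even number $J\geq4$ of nodes and all the routes of
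three consecutive nodes, Theorem~\ref{deg} and~\eqref{bip} give $\kappa^*(A)=6$.

\subsection*{Arbitrary routes}
In contrast with trees, the exponent of a line or a ring stays away from $2$,
whatever the number and the lengths of the routes. The proof adapts a covering
argument used for the uncentered maximal function, see Grafakos and
Kinnunen~\cite{GK}.

\begin{proposition}
If the routes are arcs of a ring or intervals of a line, then
$\kappa^*(A)\geq\kappa_0>2.95$, where $\kappa_0$ is the real root of
$\kappa^3=6\kappa+8$. The infimum of $\kappa^*(A)$ over lines, and hence over
rings, is at most $2\log2/\log(3/2)<3.42$.
\end{proposition}
\begin{proof}
Let $(z,y)$ be $\tau$-alternating for $A^T$, and let $s>0$. Every node with
$y_j>s$ lies on a route $R$ such that $\sum_{i\in R}z_i(y_i+\tau s)\leq0$. Take
a minimal family of such routes covering these nodes. Among three arcs with a
common node, one is contained in the union of the other two. So each node lies
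on at most two routes of the family. Summing over the family gives
\[
\sum_{i:\,y_i>s}z_i(y_i+\tau s)\leq2\sum_iz_i(-y_i-\tau s)^+ .
\]
Add the same inequality for $-y$, and integrate against $s\,ds$ on $(0,\infty)$:
\[
\Bigl(\frac12+\frac\tau3\Bigr)\sum_iz_i|y_i|^3\leq\frac1{3\tau^2}\sum_iz_i|y_i|^3 .
\]
Hence $3\tau^2+2\tau^3\leq2$, which is equivalent to $2/\tau\geq\kappa_0$.

For the upper bound, let $n\geq3$ and $N\geq1$. Put $\omega=(3/2)^{1/N}$ and
$h_c=\sin(\pi c/(n+1))$, and define $\gamma>1$ by
\[
1-\gamma^{-N}=\frac1{2\cos(\pi/(n+1))}.
\]
Consider a line made of blocks $c=0,\dots,n+1$ of $2N$ nodes each. Number the
nodes of each half of a block by $i=1,\dots,N$, from the end of the block
towards its middle. Give node $i$ the weight $z_i=\omega^i-\omega^{i-1}$, so that
each block has weight $1$.

Set $y=0$ on the two extreme blocks. For $1\leq c\leq n$, on the half of block
$c$ adjacent to block $c'=c\pm1$, set
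\[
z_iy_i=(-1)^ch_{c'}(\gamma^{1-i}-\gamma^{-i}).
\]
By the choice of $\gamma$, the sum of the $z_iy_i$ over any block $c$ is
$(-1)^ch_c$. With node $i$ of this half, associate the route made of block $c'$
and the nodes $1,\dots,i$. Its weight is $\omega^i$, and the sum of $zy$ over it
is $-(-1)^ch_{c'}\gamma^{-i}$. When $y_i\neq0$, the mean of $y$ over this route
divided by $y_i$ is thus $-(1-\omega^{-1})/(\gamma-1)$. By Lemma~\ref{alt},
\[
\theta(A)\geq\frac{1-\omega^{-1}}{\gamma-1}.
\]
As $n\to\infty$ we have $\gamma\to2^{1/N}$. Letting then $N\to\infty$, the bound
tends to $\log(3/2)/\log2$.\qed
\end{proof}

\end{document}
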